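\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\rmax}{r_{\max}}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[Best constants in the two-sample DKW inequality]{Best Constants in the Two-sample Dvoretzky--Kiefer--Wolfowitz Inequality for Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $KS_{m,n}$ be the Kolmogorov--Smirnov statistic for independent samples of sizes $m\leq n$ from one continuous distribution. Wei and Dudley studied the least $C=2\rmax(m,n)$ such that $\Pr(KS_{m,n}\geq M)\leq C\exp(-2M^2)$ for all $M>0$. We find $1-\rmax(m,n)$ to within a factor $1+o(1)$ whenever $m\to\infty$ and $n/m$ has a limit in $[1,\infty]$. It follows that $\rmax(m,n)\geq 1-(1+o(1))\sqrt{\ln m/(6m)}$ for all $n\geq m$, which is sharp, and that
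$$\max_{n>m}\rmax(m,n)=1-(1+o(1))\sqrt{\frac{\ln\ln m}{2m}}.$$
For all large $m$ this maximum is attained only at $n=m+1$, although Wei and Dudley's search over $3\leq m\leq100$, $m<n\leq 200$ always gave $n=2m$. We also show that if $C=2$ is kept, the $2$ in the exponent can be increased by at most $(1+o(1))(3/m)^{2/3}$, which is again sharp. For $n=m+1$ the possible increase is only of order $m^{-3/4}(\ln m)^{1/4}$.
\end{abstract}

\maketitle

\section{Introduction}
Let $F_m$ and $G_n$, $1\leq m\leq n$, be the empirical distribution functions of two independent i.i.d.\ samples from the same continuous distribution. Put
$$N_e:=\frac{mn}{m+n},\qquad KS_{m,n}:=\sqrt{N_e}\,\sup|F_m-G_n|,\qquad P_{m,n,M}:=\Pr(KS_{m,n}\geq M).$$
The one-sample inequality of Dvoretzky, Kiefer, and Wolfowitz \cite{DKW}, with Massart's constant \cite{Massart}, has as its two-sample counterpart the DKWM inequality
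\begin{equation}\label{dkwm}
P_{m,n,M}\leq 2\exp(-2M^2)\quad\text{for all }M>0.
\end{equation}
This paper asks how much either $2$ in (\ref{dkwm}) can be improved for given sample sizes. The answers are measured by
$$\rmax(m,n):=\sup_{M>0}\frac{P_{m,n,M}}{2e^{-2M^2}},\qquad
\kappa(m,n):=\inf_{M>0}\frac{\ln(2/P_{m,n,M})}{M^2}.$$
Thus $2\rmax$ is the best leading constant for the exponent $2M^2$, and $\kappa M^2$ is the best quadratic exponent for the leading constant $2$. Both extrema are attained, at possible values of $KS_{m,n}$.

The ratio $\rmax$ was introduced by Wei and Dudley \cite{WD,WDshort}, who proved that $\rmax(m,m)\leq1$ exactly when $m\geq458$. For unequal sizes they gave extensive computations. For each $m$ from $3$ to $100$, the largest $\rmax(m,n)$ with $m<n\leq200$ occurred at $n=2m$ \cite[Fact 2(c)]{WD}. For $100<m<n\leq200$ they found $\rmax\leq1/1.05$ \cite[Fact 4]{WD}.

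Later, Greene and Wellner \cite{GW} proved a version of (\ref{dkwm}) for all $m=n$ with a slightly smaller exponent. Underwood and Paillusson \cite{UP} gave weaker bounds that allow two different distributions, and Reeve \cite{Reeve} added higher powers of $M$ to the one-sample exponent. Expansions of the null distribution were studied by Korolyuk \cite{Korolyuk} and Borovkov \cite{Borovkov}, and large deviations by Siegmund \cite{Siegmund82}. Hodges \cite{Hodges} discovered an oscillatory term of order $m^{-1/2}$ for nearly equal sample sizes. We know of no earlier asymptotic evaluation of $1-\rmax$ or of $\kappa-2$. The extremal $M$ turns out to tend to infinity, so an expansion for fixed $M$ does not determine them.

The main results are the next three theorems. We write $\{y\}$ for the fractional part of $y$, let $Z$ be standard normal, and set
$$\psi(\sigma):=\min_{\theta}\E\{\theta+\sigma Z\},\qquad \sigma\geq0.$$
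This function increases continuously and strictly from $0$ to $\psi(\infty)=1/2$ (Lemma \ref{psi}). Define $a_0$ by $\psi(\sqrt3\,a_0/2)=\sqrt3/18$, so that $a_0\doteq0.043$.

\begin{theorem}\label{const}
As $m\to\infty$:
\begin{itemize}
\item[$(a)$] $\displaystyle\sup_{n\geq m}\,(1-\rmax(m,n))\sim\sqrt{\frac{\ln m}{6m}}$.
\item[$(b)$] $\displaystyle 1-\rmax(m,m)\sim\frac{(\ln m)^2}{54m}$.
\item[$(c)$] For fixed integers $a\geq1$ and $u\geq2$,
\begin{align*}
1-\rmax(m,m+a)&\sim a\sqrt{\frac{\ln\ln m}{2m}},\\
1-\rmax(m,um)&\sim\frac{u-1}{\sqrt{u(u+1)}}\sqrt{\frac{\ln m}{27m}}.
\end{align*}
\item[$(d)$] For all large $m$ and all $n\geq m+2$, $\rmax(m,n)<\rmax(m,m+1)<1$.
\item[$(e)$] For each $\epsilon>0$ and all large $m$, we have $\rmax(m,n)>\rmax(m,2m)$ if $0<n-m\leq(a_0-\epsilon)\sqrt{\ln m}$, and $\rmax(m,n)<\rmax(m,2m)$ if $n-m\geq(a_0+\epsilon)\sqrt{\ln m}$ and $n\neq2m$.
\end{itemize}
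\end{theorem}

\begin{remark}
Part (a) is the lower bound on the best constant. It gives the exact rate at which margins like the factor $1.05$ must disappear. Parts (d) and (e) show that the pattern $n=2m$ does not persist, although only about $a_0\sqrt{\ln m}$ values of $n$ overtake it. This quantity is less than $1$ for $m<10^{230}$, which suggests why computation gave no sign of the change. We do not determine how large $m$ must be in (d) or (e).
\end{remark}

\begin{theorem}\label{expo}
As $m\to\infty$:
\begin{itemize}
\item[$(a)$] $\sup_{n\geq m}\kappa(m,n)-2\sim(3/m)^{2/3}$.
\item[$(b)$] $\kappa(m,m)-2\sim(\ln m)/(9m)$.
\item[$(c)$] For a fixed integer $a\geq1$,
$$\kappa(m,m+a)-2\sim\left(\frac{8a^2\ln m}{9m^3}\right)^{1/4},\qquad
\kappa(m,2m)-2\sim\left(\frac{7}{27m^2}\right)^{1/3}.$$
\item[$(d)$] For all large $m$ and all $n\geq m+2$, $\kappa(m,n)>\kappa(m,m+1)>2$.
\end{itemize}
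\end{theorem}

Both theorems come from a general formula. For $1\leq x<\infty$, take the mean-zero random walk from $0$ with steps $+1$ and $-x$. Let $H_x\in(0,1]$ be its first strictly positive value, and let $\mu(x):=\E H_x^2/(2\E H_x)$. For integer $x$ we have $H_x=1$ and $\mu(x)=1/2$. Given a sequence of pairs $(m,n)$ with $n/m\to x$, put
$$\Omega^*(M):=\begin{cases}
\mu(x), & x\text{ irrational},\\[2pt]
\displaystyle\mu(x)-\frac1{2v}+\frac1v\,\psi\Big(\frac{|vn-um|}{4M}\Big), & x=u/v\text{ in lowest terms},
\end{cases}$$
and
$$A(M):=\frac{2(x-1)}{3(x+1)}+\frac{4\,\Omega^*(M)}{x+1},\qquad \gamma:=\frac49\Big(1-\frac{mn}{(m+n)^2}\Big).$$
For $x=\infty$ put $A(M):=2/3$.

\begin{theorem}\label{general}
Let $m\to\infty$, $n\geq m$, and $n/m\to x\in[1,\infty]$. Let
$$\Lambda^*(M):=e^{-6M^2}+\frac{A(M)M}{\sqrt{N_e}}+\frac{\gamma M^4}{N_e}.$$
\begin{itemize}
\item[$(a)$] With minima taken over $1\leq M\leq m^{1/5}$,
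$$1-\rmax(m,n)\sim\min\Lambda^*(M),\qquad \kappa(m,n)-2\sim\min\frac{\Lambda^*(M)}{M^2}.$$
\item[$(b)$] If $n>m$, then with $M_m:=\sqrt{(\ln m)/12}$,
$$1-\rmax(m,n)\sim A(M_m)M_m/\sqrt{N_e}.$$
\end{itemize}
\end{theorem}

\begin{remark}
The iterated logarithm arises as follows. A path of $\sqrt{N_e}(G_n-F_m)$ that reaches a high level $M$ first does so near the middle of the pooled sample, at a relative position with standard deviation about $1/(4M)$. When $n=m+1$, the amount by which it overshoots the level is a sawtooth function of that position, with one period over the whole sample. A slight change in $M$ makes the sawtooth small at nearly all likely positions. The best choice puts its jump about $\sqrt{2\ln M}$ standard deviations away, and $M$ is of order $\sqrt{\ln m}$.
\end{remark}

Theorem \ref{general} is proved in Section \ref{secgen}, and Theorems \ref{const} and \ref{expo} in Section \ref{secpart}. Appendix \ref{secpsi} contains the facts needed about $\psi$. No proof depends on machine computation.

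\section{Proof of Theorem \ref{general}}\label{secgen}
For $m=n$, Gnedenko and Korolyuk \cite{GK} found the distribution of $KS_{m,n}$ by reflection. For $m\neq n$ we use an approximate reflection, which also shifts time. The idea of comparing a conditioned walk with one whose end point lies beyond the boundary, and correcting for the overshoot, comes from Siegmund \cite{Siegmund82,Siegmund85}. The constant $\E H^2/(2\E H)$ is familiar from his corrected diffusion approximations. Our use of ladder variables for a local estimate is in the spirit of Alili and Doney \cite{AD}.

We first express the logarithm of the ratio of the two sides of (\ref{dkwm}) in terms of a mean overshoot (Proposition \ref{expansion}). We then find how small that mean can be made (Lemma \ref{overshoot}).

\begin{notation}
Let $N=m+n$, $\rho=n/m$, $p=m/N$, $q=n/N$, and $\delta=q-p$. Then $N_e=mq=np\in[m/2,m]$ and $\gamma=\frac49(1-pq)\geq\frac13$. Let $d=M/\sqrt{N_e}$ and $k=nd$, which need not be an integer. Set
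$$\Lambda(M)=\Lambda_{m,n}(M):=\ln\big(2e^{-2M^2}/P_{m,n,M}\big),$$
so that
\begin{equation}\label{mins}
-\ln\rmax=\min_{M>0}\Lambda(M),\qquad \kappa-2=\min_{M>0}\Lambda(M)/M^2.
\end{equation}
The letters $C,c$ denote positive constants. They are absolute, except that they may depend on the limit $x$ once it has been fixed. Limits are taken along arbitrary sequences of triples $(m,n,M)$ with $n\geq m\to\infty$, and estimates are meant for terms far enough along. The principal range is
\begin{equation}\label{range}
M\to\infty,\qquad M\leq m^{2/7}.
\end{equation}
There $d\to0$ and $1/m=O(d^2)$. The quantity $\err:=d^2+M^2d^3$ tends to $0$ and is $o(M^2d^2)$.
\end{notation}

\subsection{A random walk}
Let $S_\ell$ be the walk from $0$ with steps $+1$ and $-\rho$, taken with probabilities $q$ and $p$. The steps have mean $0$ and variance $\rho$. Given $S_N=0$, the sequence $S_\ell/n$ has the law of $G_n-F_m$ along the ordered pooled sample.

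For real $s,w$ let $X=n(s+pw)$ and $Y=m(s-qw)$. Define
$$g(s,w):=\frac{\Gamma(X+Y+1)}{\Gamma(X+1)\Gamma(Y+1)}\,q^Xp^Y\quad\text{if }X,Y\geq0,$$
and $g(s,w):=0$ otherwise. When $X$ and $Y$ are nonnegative integers, this is $\Pr(S_{Ns}=nw)$.

Let $f_j$ be the probability that the unconditioned walk makes exactly $j$ downward steps before first reaching $[k,\infty)$. In that event it arrives at the point $k+\omega_j=nw_j$ at time $Nt_j$, where
$$\omega_j:=\{-k-\rho j\},\qquad w_j:=d+\omega_j/n,\qquad t_j:=j/m+qw_j.$$
Put $s_j:=1-t_j$ and $P^+:=\Pr(\sup(G_n-F_m)\geq d)$. By the Markov property,
\begin{equation}\label{first}
P^+g(1,0)=\sum_{j\geq0}f_j\,g(s_j,-w_j).
\end{equation}
Reversing the order of the observations shows that $\Pr(\inf(G_n-F_m)\leq-d)$ also equals $P^+$.

For $-1/p\leq y\leq1/q$ let
$$I(y):=p^{-1}(1+py)\ln(1+py)+q^{-1}(1-qy)\ln(1-qy).$$
Then $I(0)=I'(0)=0$ and
\begin{equation}\label{Ipp}
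I''(y)=\frac p{1+py}+\frac q{1-qy}=\frac1{1-\delta y-pqy^2}.
\end{equation}

\begin{lemma}\label{stirling}
$(a)$ If $X,Y\geq0$ and $s>0$, then
$$g(s,w)\leq C(1+\min(X,Y))^{-1/2}\exp(-N_esI(w/s)).$$
$(b)$ Assume $(\ref{range})$. Let $\eta=\delta/(3N_e)$ and $\hat s=s-\delta w/3$. Uniformly for $1/200\leq s\leq2$ and $|w|\leq3d$,
$$\ln g(s,w)=-\frac12\ln(2\pi N_e\hat s)-\frac{N_e\,w(w-2\eta)}{2\hat s}-\frac{\gamma N_ew^4}{16\hat s^3}+O(\err).$$
$(c)$ Assume $(\ref{range})$. If $|w|=d+O(1/m)$ and $s+|w|\leq1/50$, then $g(s,w)\leq Cm^{-1/2}e^{-10M^2}$.
\end{lemma}

\begin{proof}
We have $(X+Y)^{X+Y}X^{-X}Y^{-Y}q^Xp^Y=\exp(-N_esI(w/s))$. The ratio of $\Gamma(y+1)$ to $\sqrt{y+1}\,(y/e)^y$ is bounded away from $0$ and $\infty$ for $y\geq0$. This gives (a).

In (b), $X,Y\geq cm$, so Stirling's formula gives
$$\ln g(s,w)=-\tfrac12\ln\big(2\pi N_e(s-\delta w-pqw^2/s)\big)-N_esI(w/s)+O(1/m).$$
The first term is $-\frac12\ln(2\pi N_e\hat s)+\delta w/(3\hat s)+O(w^2)$. By (\ref{Ipp}) and $\delta^2=1-4pq$,
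\begin{align*}
sI(w/s)&=\frac{w^2}{2s}+\frac{\delta w^3}{6s^2}+\frac{(1-3pq)w^4}{12s^3}+O(|w|^5)\\
&=\frac{w^2}{2\hat s}+\frac{(1-pq)w^4}{36\hat s^3}+O(|w|^5),
\end{align*}
uniformly in $p$. This proves (b).

For (c) we may assume $X,Y\geq0$, and then $s>0$. Let $\zeta=s+|w|$. Since $I''(y)\geq1/(1+|y|)$,
$$N_esI(w/s)\geq\frac{N_ew^2}{2\zeta}\geq\frac{M^2}{3\zeta}\geq10M^2+\frac{2M^2}{15\zeta}.$$
If $s\geq2|w|$, then $\min(X,Y)\geq m\zeta/3$, and $\zeta^{-1/2}e^{-2/(15\zeta)}$ is bounded. If $s<2|w|$, then $\zeta\leq4d$ and $M^2/\zeta\geq c\sqrt m$. In both cases (a) gives the claim.
\end{proof}

The next lemma disposes of the values of $M$ outside (\ref{range}).

\begin{lemma}\label{outside}
$(a)$ For each $M_0$ there is $c_0>0$ such that $\Lambda(M)\geq c_0$ for all large $m$, all $n\geq m$, and $0<M\leq M_0$.

\noindent$(b)$ For all large $m$, all $n\geq m$, and $M\geq m^{2/7}$, we have $\Lambda(M)\geq M^4/(4m)$.
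\end{lemma}

\begin{proof}
Let $B$ be a Brownian bridge. By Smirnov's limit theorem, $P_{m,n,M}$ converges, uniformly in $M$, to $\Pr(\sup|B|\geq M)=2e^{-2M^2}-\beta_2(M)$, where
\begin{equation}\label{beta2}
\beta_2(M):=\Pr(\sup B\geq M,\ \inf B\leq-M)=2\sum_{l\geq2}(-1)^le^{-2l^2M^2}.
\end{equation}
Since $\beta_2(M)\geq\beta_2(M_0)>0$, part (a) follows.

For (b), take a nonzero term of (\ref{first}). For $0\leq w\leq w_j$ let $\Psi(w)=t_jI(w/t_j)+s_jI(-w/s_j)$, and write $t_j=\frac12+y$. Use (\ref{Ipp}) and the inequality $1/(t(1-t))\geq4+16(t-\frac12)^2$ at $t=t_j+pw$ and $t=t_j-qw$. This gives
\begin{align*}
\Psi''(w)&\geq4+16p(y+pw)^2+16q(y-qw)^2\\
&=4+16\big(y^2-2\delta yw+(1-3pq)w^2\big).
\end{align*}
Integrating twice,
$$\Psi(w)\geq2w^2+8w^2(y-\delta w/3)^2+\gamma w^4.$$
Now $f_j\leq g(t_j,w_j)$, $w_j\geq d$, and $g(1,0)\geq cm^{-1/2}$, and there are at most $m+1$ nonzero terms. By Lemma \ref{stirling}(a),
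$$P_{m,n,M}\leq2P^+\leq Cm^{3/2}\exp\big(-2M^2-M^4/(3m)\big).$$
As $M^4/m\geq m^{1/7}$, this proves (b).
\end{proof}

\subsection{Reflection with a shift in time}
Call $j$ \emph{central} if $1/100\leq t_j\leq99/100$. For central $j$ put
$$P_j:=\frac{f_j\,g(s_j,-w_j)}{g(1,0)},\qquad \nu_j:=\frac{P_j}{2s_j\sum_iP_i},$$
with $P_j=\nu_j=0$ for all other integers $j$. The mean overshoot we need is
$$\Omega(M):=\sum_j\nu_j\omega_j\in[0,50].$$

\begin{lemma}\label{reflect}
Under $(\ref{range})$, $\sum_jP_j\sim P^+$ and
$$-\ln P^+=2M^2+\big(\tfrac23\delta+4p\,\Omega(M)\big)d+\gamma M^2d^2+O\big(\err+e^{-7M^2}\big).$$
\end{lemma}

\begin{proof}
Let $\lambda=2d+2\eta$. Choose $\alpha$ within $1/m$ of $\delta\lambda/3$ so that $m':=m(1+\alpha-q\lambda)$ is an integer, and let $n':=n(1+\alpha+p\lambda)$. Then $n'-\rho m'=n\lambda\geq k+1$. We claim that
\begin{equation}\label{second}
g(1+\alpha,\lambda)=\sum_{j\geq0}f_j\,g(s_j+\alpha,\lambda-w_j).
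\end{equation}
With $i_j=\lceil k+\rho j\rceil$, and after division by $q^{n'}p^{m'}$, this reads
$$\binom{n'+m'}{m'}=\sum_{j=0}^{m'}f_jq^{-i_j}p^{-j}\binom{n'-i_j+m'-j}{m'-j}.$$
For each integer $n'\geq\rho m'+k+1$ this holds by sorting the paths with $n'$ upward and $m'$ downward steps according to their first passage to $[k,\infty)$. Both sides are polynomials in $n'$, so it holds for real $n'$ as well.

The noncentral terms contribute $O(m^{-1/2}e^{-10M^2})$ to each of (\ref{first}) and (\ref{second}). For $s_j<1/100$ this follows from Lemma \ref{stirling}(c) and $\sum f_j\leq1$. For $t_j<1/100$ the factors $g$ are $O(m^{-1/2})$ by Lemma \ref{stirling}(a). Since the steps are at most $1$, Bernstein's maximal inequality gives
$$\sum_{t_j<1/100}f_j\leq\exp\Big(-\frac{k^2}{N\rho/50+2k/3}\Big)=\exp\Big(-\frac{M^2}{1/50+2pd/3}\Big)\leq e^{-10M^2}.$$

For central $j$, apply Lemma \ref{stirling}(b) at $(s_j+\alpha,\lambda-w_j)$ and at $(s_j,-w_j)$. The two values of $\hat s$ differ by at most $1/m$, and making them equal costs $O(M^2/m)=O(d^2)$. The quartic terms then differ by $O(d^3)$. Also
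$$(\lambda-w_j)(\lambda-w_j-2\eta)-w_j(w_j+2\eta)=-2\lambda\omega_j/n.$$
Since $\hat s=s_j+O(d)$ and $\lambda=2d+O(1/m)$, we obtain
$$\frac{g(s_j+\alpha,\lambda-w_j)}{g(s_j,-w_j)}=\exp\Big(\frac{p\lambda\omega_j}{\hat s}+O(\err)\Big)=1+\frac{2pd\,\omega_j}{s_j}+O(\err).$$
At $(1+\alpha,\lambda)$ we have $\hat s=1+O(1/m)$. So $Q:=g(1+\alpha,\lambda)/g(1,0)$ satisfies
$$-\ln Q=2M^2+\tfrac23\delta d+\gamma M^2d^2+O(\err).$$
In particular $Q\geq e^{-3M^2}$. Equations (\ref{first}) and (\ref{second}) have become
\begin{align*}
P^+&=\sum_jP_j+O(e^{-10M^2}),\\
Q&=\big(1+4pd\,\Omega(M)+O(\err)\big)\sum_jP_j+O(e^{-10M^2}),
\end{align*}
and the lemma follows.
\end{proof}

\begin{proposition}\label{expansion}
Under $(\ref{range})$,
$$\Lambda(M)=(1+o(1))e^{-6M^2}+\big(\tfrac23\delta+4p\,\Omega(M)\big)d+(1+o(1))\gamma M^2d^2.$$
\end{proposition}

\begin{proof}
Let $P^{\pm}$ be the probability that both $\sup(G_n-F_m)\geq d$ and $\inf(G_n-F_m)\leq-d$. Then $P_{m,n,M}=2P^+-P^{\pm}$, so
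$$\Lambda(M)=-\ln P^+-2M^2-\ln\big(1-P^{\pm}/(2P^+)\big).$$

We use the theorem of Koml\'os, Major, and Tusn\'ady \cite{KMT} in the form given by Bretagnolle and Massart \cite{BM}. For $l\geq2$, the uniform empirical process of size $l$ and a Brownian bridge can be constructed so that, for each $y>0$, their uniform distance exceeds $(y+12\ln l)/\sqrt l$ with probability at most $2e^{-y/6}$.

We may take the samples uniform. Then $\sqrt{N_e}(G_n-F_m)$ is a combination of two independent empirical processes with coefficients $\sqrt p$ and $-\sqrt q$. Taking $y=60M^2$, we find that it is within $\epsilon:=C(M^2+\ln m)/\sqrt m$ of a Brownian bridge, except with probability at most $4e^{-10M^2}$. Hence
$$\beta_2(M+\epsilon)-4e^{-10M^2}\leq P^{\pm}\leq\beta_2(M-\epsilon)+4e^{-10M^2}.$$

If $M\leq m^{1/7}$, then $M\epsilon\to0$, so $P^{\pm}\sim2e^{-8M^2}$ by (\ref{beta2}). Also $P^+\sim e^{-2M^2}$ by Lemma \ref{reflect}. Thus $P^{\pm}/(2P^+)\sim e^{-6M^2}$. If $M>m^{1/7}$, we still have $\epsilon=o(M)$, so $P^{\pm}/P^+=O(e^{-4M^2})$. In that case both this ratio and $e^{-6M^2}$ are $o(M^2d^2)$. Lemma \ref{reflect} now gives the result.
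\end{proof}

\subsection{The mean overshoot}
For $0\leq\omega<1$ let $\chi_x(\omega):=\Pr(H_x>\omega)/\E H_x$. This is a nonincreasing, right-continuous probability density with mean $\mu(x)$. Since $H_x=1$ if the first step is upward,
\begin{equation}\label{chibd}
\tfrac12\leq x/(x+1)\leq\chi_x\leq2.
\end{equation}
Let $\varphi$ be the standard normal density, and put
$$h:=4M/m,\qquad j_0:=m\big(\tfrac12-(q-\delta/3)d\big),\qquad z_j:=h(j-j_0).$$

\begin{lemma}\label{weights}
Under $(\ref{range})$, $\nu_j\leq Ch\varphi(z_j)$ for all $j$, and $\sum_j\nu_j\to1$. Uniformly for $|z_j|\leq M^{1/3}$,
$$\nu_j\sim\chi_\rho(\omega_j)\,h\varphi(z_j).$$
\end{lemma}

\begin{proof}
We first show that, uniformly for central $j$,
\begin{equation}\label{local}
f_j\sim\chi_\rho(\omega_j)\,\frac{qd}{t_j}\,g(t_j,w_j).
\end{equation}
Let $T_l$ and $U_l$ be the time and position of the $l$th strict ascending ladder point of $S$, with $T_0=U_0=0$. The Baxter--Spitzer identity \cite[Section XVIII.3]{Feller}, with its logarithm expanded, states that for $\ell\geq1$ and $y>0$,
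\begin{equation}\label{baxter}
\sum_{l\geq1}\frac1l\Pr(T_l=\ell,\ U_l=y)=\frac1\ell\Pr(S_\ell=y).
\end{equation}
Take $\ell=Nt_j$ and $y=k+\omega_j$. A ladder point at $y$ is the first passage to $[k,\infty)$ exactly when the last ladder height exceeds $\omega_j$. Let $W_l$ be the number of the first $l$ ladder heights that exceed $\omega_j$. The increments of $(T_l,U_l)$ are i.i.d., so by symmetry
$$f_j=\sum_{l\geq1}\frac1l\,\E[W_l;\ T_l=\ell,\ U_l=y].$$

The difference $W_l-\chi_\rho(\omega_j)U_l$ is a sum of $l$ i.i.d.\ centered variables of absolute value at most $2$. The ladder heights lie in $(0,1]$ and have mean at least $1/2$. Let $\epsilon=m^{-1/10}$ and $l_0=\lceil4y\rceil$. By Hoeffding's maximal inequality, outside an event of probability at most $Ce^{-c\epsilon^2y}$ we have $U_{l_0}>y$ and $|W_l-\chi_\rho(\omega_j)U_l|\leq\epsilon y$ for all $l\leq l_0$. The events $T_l=\ell$ are disjoint, so (\ref{baxter}) gives
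$$\Big|f_j-\chi_\rho(\omega_j)\frac y\ell g(t_j,w_j)\Big|\leq\epsilon\,\frac y\ell g(t_j,w_j)+Ce^{-c\epsilon^2y}.$$
Here $y/\ell\sim qd/t_j$, and $(y/\ell)g(t_j,w_j)\geq cm^{-1}e^{-CM^2}$ by Lemma \ref{stirling}(b). On the other hand $\epsilon^2y\geq m^{3/10}M$, which is of larger order than $M^2+\ln m$. This proves (\ref{local}).

Let $\xi=\frac12+z_j/(4M)$. The values of $\hat s$ at $(t_j,w_j)$ and $(s_j,-w_j)$ are $\xi+O(1/m)$ and $1-\xi+O(1/m)$. By (\ref{local}), Lemma \ref{stirling}(b), and $qd/\sqrt{N_e}=M/m$,
$$P_j\sim\frac{\chi_\rho(\omega_j)M}{m\sqrt{2\pi\xi^3(1-\xi)}}
\exp\Big(-\frac{M^2}{2\xi(1-\xi)}-\frac{\gamma M^2d^2}{16}\big(\xi^{-3}+(1-\xi)^{-3}\big)\Big).$$
Since $4\xi(1-\xi)=1-z_j^2/(4M^2)$, the exponent equals
$$-2M^2-\gamma M^2d^2-z_j^2/2-\Delta_j,\qquad 0\leq\Delta_j\leq C(z_j^4/M^2+d^2z_j^2).$$
By Lemma \ref{reflect}, $\sum_iP_i\sim\exp(-2M^2-\gamma M^2d^2)$. So, uniformly for central $j$,
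$$\nu_j\sim\chi_\rho(\omega_j)\,h\varphi(z_j)\,e^{-\Delta_j}\big(4\xi(1-\xi)\big)^{-3/2}.$$
The last two factors are bounded. If $|z_j|\leq M^{1/3}$, then $j$ is central and they tend to $1$. Finally $\sum2s_j\nu_j=1$ and $|2s_j-1|\leq|z_j|/(2M)+O(d)$, so $\sum\nu_j\to1$.
\end{proof}

\begin{lemma}\label{cont}
Let $\rho\to x<\infty$, and let $\omega'\to\omega$ modulo $1$, where $\omega',\omega\in[0,1)$. Then $\liminf\omega'\chi_\rho(\omega')\geq\omega\chi_x(\omega)$. If $\omega>0$ and $\chi_x$ is continuous at $\omega$, then $\omega'\chi_\rho(\omega')\to\omega\chi_x(\omega)$.
\end{lemma}

\begin{proof}
Generate all the walks from one sequence of uniform variables. Almost surely, any given finite number of steps eventually have the same directions for $\rho$ as for $x$. If $\rho\to x$ with $\rho\geq x$, it follows that $H_\rho\to H_x$.

If $\rho\to x$ with $\rho<x$, then $H_\rho$ tends to the first nonnegative value of the $x$-walk after time $0$. By the Markov property, the law of this value is a mixture of a point mass at $0$ and the law of $H_x$, the latter with positive weight. That weight cancels in the ratio defining $\chi$.

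Thus in either case $\chi_\rho\to\chi_x$ at continuity points in $(0,1)$. Both claims for $\omega>0$ follow from monotonicity and right-continuity. The first claim is trivial for $\omega=0$.
\end{proof}

If $x=u/v$ in lowest terms, then $\chi_x$ is constant on each interval $[l/v,(l+1)/v)$. Let $V$ be uniform on $\{0,\dots,v-1\}$ and let $R\in[0,1)$ be independent of $V$. For $\omega=(V+R)/v$ we then have
\begin{equation}\label{lattice}
\E[\omega\chi_x(\omega)]=\frac1{v^2}\sum_{l=0}^{v-1}l\chi_x(l/v)+\frac{\E R}v=\mu(x)-\frac1{2v}+\frac{\E R}v.
\end{equation}
By (\ref{chibd}), (\ref{lattice}), and the monotonicity of $\chi_x$,
\begin{equation}\label{Ombd}
0\leq\Omega^*\leq\mu(x)\leq\frac12,\qquad\text{and}\qquad \Omega^*\geq\frac x{4(x+1)}\ \text{ if $x$ is not an integer.}
\end{equation}
In particular $0\leq A(M)\leq1$.

\begin{lemma}\label{overshoot}
Let $n/m\to x<\infty$, $M\to\infty$, and $M\leq m^{1/5}$. Then $\Omega(M)\geq(1-o(1))\Omega^*(M)$. There is also an $M'$ with $|M'-M|\leq m^{-1/2}$ and $\Omega(M')\leq(1+o(1))\Omega^*(M)$.
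\end{lemma}

\begin{proof}
We may pass to subsequences. By Lemma \ref{weights},
\begin{equation}\label{Omint}
\Omega(M)=\int\omega\chi_\rho(\omega)\,d\Pi(\omega)+o(1),
\end{equation}
where $\Pi$ puts mass $h\varphi(z_j)$ at $\omega_j$ for each integer $j$. Since $h\to0$, Poisson summation gives, uniformly for $|y|\leq\pi$,
$$\sum_jh\varphi(z_j)e^{-iyj}=\exp\big(-iyj_0-y^2/(2h^2)\big)+o(1).$$
Hence the Fourier coefficient $\int e^{2\pi il\omega}d\Pi$ tends to $0$ unless $lx$ is an integer.

If $x$ is irrational, $\Pi$ therefore tends to the uniform law on the circle. By (\ref{Omint}), Lemma \ref{cont}, and Skorokhod's representation theorem, $\Omega(M)\to\mu(x)$.

Now let $x=u/v$ and put
$$a=vn-um=o(m),\qquad \sigma=|a|/(4M),\qquad \theta=-vk-aj_0/m.$$
The Fourier coefficient of index $vl$ is $\exp(2\pi il\theta-2\pi^2l^2\sigma^2)+o(1)$. For given $m,n$, the phase $\theta$ is an affine function of $k$ with slope $-v+o(1)$. We can therefore give it any value modulo $1$ by changing $k$ by at most $1$. This changes $M$ by at most $m^{-1/2}$, and $\sigma$ by a factor $1+o(1)$.

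Assume that $\sigma\to\sigma_0\in[0,\infty]$ and that $\theta\to\theta_0$ modulo $1$. Then $\Pi$ tends, on the circle, to the law of $(V+R)/v$ with $R=\{\theta_0+\sigma_0Z\}$. For $\sigma_0=\infty$, $R$ is to be read as uniform. By Lemma \ref{cont}, Fatou's lemma, and (\ref{lattice}),
$$\liminf\Omega(M)\geq\mu(x)-\frac1{2v}+\frac{\E R}v\geq\lim\Omega^*(M).$$
Unless $\sigma_0=0$ and $\theta_0$ is an integer, the limit law gives no mass to the multiples of $1/v$, and then $\Omega(M)$ converges to the middle expression. Choose $\theta_0$ to minimize $\E R$ if $\sigma_0>0$, and choose it arbitrarily small and positive if $\sigma_0=0$. This shows that $\limsup\inf_{M'}\Omega(M')\leq\lim\Omega^*(M)$. The lemma is thus proved if $\lim\Omega^*(M)>0$.

By (\ref{Ombd}), the remaining case is $v=1$, $\sigma\to0$. Here $\Omega^*(M)=\psi(\sigma)$ and $\omega_j=\{\theta-az_j/(4M)\}$. If $a=0$, the lower bound is trivial, and an integer $k$ makes $\Omega=0$.

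If $a\neq0$, then $L:=\sqrt{2\ln(1/\sigma)}\leq\sqrt{2\ln(4M)}=o(M^{1/3})$. By Lemma \ref{weights} and (\ref{chibd}), the measure with mass $\nu_j$ at $-\operatorname{sgn}(a)z_j$ satisfies the hypotheses of Lemma \ref{small}. That lemma and Lemma \ref{psi}(b) give $\Omega(M)\geq(1-o(1))\psi(\sigma)$, with asymptotic equality if $\theta-\sigma L$ is an integer. By the intermediate value theorem this can be arranged by changing $k$ by at most $1$.
\end{proof}

\subsection{Minimizing over $M$}
Lemma \ref{psi} gives $\psi(\sigma)\geq\psi(1)\min(\sigma,1)$. Hence
\begin{equation}\label{negl}
|a|/m=o\big(\psi(|a|/(4M))\big)\quad\text{if }0<|a|=o(m)\text{ and }M=o(m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{general}]
Let $M\to\infty$ with $M\leq m^{1/5}$. For finite $x$ we have $\frac23\delta+4p\,\Omega^*(M)=(1+o(1))A(M)$. This is clear if $x>1$ or $n=m$, and otherwise follows from (\ref{negl}) with $a=n-m$. For $x=\infty$ we have $\frac23\delta+4p\,\Omega(M)\to\frac23$. So Proposition \ref{expansion} and Lemma \ref{overshoot} give
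\begin{equation}\label{both}
\Lambda(M)\geq(1-o(1))\Lambda^*(M),\qquad \Lambda(M')\leq(1+o(1))\Lambda^*(M)
\end{equation}
for some $M'$ within $m^{-1/2}$ of $M$.

Let $b$ be $0$ or $2$. Evaluating at $M_m$ or at $m^{1/6}$ shows that $\min\Lambda^*/M^b$ is $O(\sqrt{\ln m/m})$ or $O(m^{-2/3})$, respectively. As $\Lambda^*\geq e^{-6M^2}$, the minimizing $M$ tends to infinity. The second inequality in (\ref{both}) then gives
$$\min_{M>0}\Lambda/M^b\leq(1+o(1))\min\Lambda^*/M^b.$$
By Lemma \ref{outside}(a), a minimizer of $\Lambda/M^b$ must also tend to infinity. For $M>m^{1/5}$ we have $\Lambda\geq M^4/(4m)$, by Proposition \ref{expansion} and Lemma \ref{outside}(b). There $\Lambda/M^b$ is at least $m^{-1/5}/4$ or $m^{-3/5}/4$, so the minimizer is at most $m^{1/5}$. The first inequality in (\ref{both}) now gives the matching lower bound. With (\ref{mins}), this proves (a).

For (b), note that $M_mA(M_m)\to\infty$. This is clear for $x>1$. For $x=1$ it follows from $A(M)\geq2\psi(1/(4M))$ and Lemma \ref{psi}(b). Since $e^{-6M_m^2}=m^{-1/2}$, we get $\Lambda^*(M_m)\sim A(M_m)M_m/\sqrt{N_e}$.

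A minimizer $M$ of $\Lambda^*$ has $e^{-6M^2}=O(\sqrt{\ln m/m})$, so $M\geq(1-o(1))M_m$. By (\ref{lattice}) and Lemma \ref{psi}(a) and (c), $A(M)$ is nonincreasing and $MA(M)$ is nondecreasing in $M$. Using the first fact if $M<M_m$ and the second otherwise, we get $MA(M)\geq(1-o(1))M_mA(M_m)$. This proves (b).
\end{proof}

\section{Treatment of particular sample sizes}\label{secpart}
Every sequence of pairs has a subsequence along which $n/m$ converges in $[1,\infty]$. So statements about all $n$ need only be checked along sequences to which Theorem \ref{general} applies.

For $x=1$ we have $A(M)=2\psi((n-m)/(4M))$, $N_e\sim m/2$, and $\gamma\to1/3$. In particular, for $n=m+a$ with $a\geq1$ fixed and $M\to\infty$, Lemma \ref{psi}(b) gives
\begin{equation}\label{near}
A(M)M/\sqrt{N_e}\sim a\sqrt{(\ln M)/m}.
\end{equation}
For $n=m+\lfloor\sqrt m\rfloor$, on the other hand, $A(M)\to1$ uniformly for $M\leq m^{1/5}$.

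\subsection{Proof of Theorem \ref{const}}
For $n=m$ we have $\Lambda^*(M)=e^{-6M^2}+2M^4/(3m)$. At $M^2=(\ln m)/6$ this is asymptotic to $(\ln m)^2/(54m)$. The first term then forces a minimizer to satisfy $M^2\geq(1-o(1))(\ln m)/6$, and (b) follows.

For $n>m$, Theorem \ref{general}(b) says that
$$1-\rmax(m,n)\sim K\sqrt{\frac{\ln m}{12m}},\qquad K:=A(M_m)\sqrt{1+1/x}.$$
We always have $K\leq\sqrt2$, and $K\to\sqrt2$ for $n=m+\lfloor\sqrt m\rfloor$. This proves (a). The first formula in (c) is (\ref{near}) at $M=M_m$. The second holds because $\Omega^*=0$ for $n=um$.

For (d), let $n\geq m+2$. If $x>1$, then $K$ is bounded away from $0$. If $x=1$, then $A(M_m)\geq2\psi(2/(4M_m))$. In both cases $1-\rmax(m,n)$ is at least $2-o(1)$ times $1-\rmax(m,m+1)$, which is positive by (c).

For (e), the value of $K$ for $n=2m$ is $\sqrt6/9=\frac29\sqrt{3/2}$. We compare it with the other possibilities.
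\begin{itemize}
\item If $x=1$, then $K=2\sqrt2\,\psi\big(\sqrt3(n-m)/(2\sqrt{\ln m})\big)$. This equals $\sqrt6/9$ at $n-m=a_0\sqrt{\ln m}$, and $\psi$ is strictly increasing. Both claims follow in this case.
\item If $1<x<2$, then (\ref{Ombd}) gives $A\geq x/(x+1)^2>2/9$, so $\liminf K>\sqrt6/9$.
\item If $2<x<\infty$, then $K\geq2(x-1)/(3\sqrt{x(x+1)})>\sqrt6/9$. If $x=\infty$, then $K=2/3$.
\end{itemize}

There remains $n=2m+a$ with $0<|a|=o(m)$, where the leading terms can agree. Let $M$ minimize $\Lambda_{m,n}$. We know that $M\to\infty$ and $M\leq m^{1/5}$, and then Proposition \ref{expansion} and part (a) give $M=O(\sqrt{\ln m})$. We have
$$\tfrac23\delta d=\big(\sqrt6/9+O(|a|/m)\big)M/\sqrt m.$$
By Lemma \ref{overshoot} and (\ref{negl}), the error term here is of smaller order than $4p\,\Omega(M)d$. Thus Proposition \ref{expansion} gives
$$\Lambda_{m,n}(M)\geq\frac12e^{-6M^2}+\frac{\sqrt6\,M}{9\sqrt m}+\frac{cM\psi(1/(4M))}{\sqrt m}.$$
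For the pair $(m,2m)$ choose $M''\in[M+1,M+2]$ so that $k$ is an integer. All overshoots are then $0$, and the same proposition gives
$$\Lambda_{m,2m}(M'')\leq\frac12e^{-6M^2}+\frac{\sqrt6\,M}{9\sqrt m}+\frac C{\sqrt m}.$$
Since $M\psi(1/(4M))\to\infty$, we conclude that $\rmax(m,2m)>\rmax(m,n)$. \qed

\subsection{Proof of Theorem \ref{expo}}
By Theorem \ref{general}(a) we must minimize
\begin{equation}\label{three}
\frac{e^{-6M^2}}{M^2}+\frac{A(M)}{M\sqrt{N_e}}+\frac{\gamma M^2}{N_e}.
\end{equation}
For $n=m$ the middle term vanishes. As before, $M^2=(\ln m)/6$ is asymptotically best, and this gives (b).

Suppose $A(M)$ is replaced by a constant $A>0$. The sum of the last two terms is then least at $M^3=A\sqrt{N_e}/(2\gamma)$. This $M$ is of order $m^{1/6}$, so the first term is negligible, and the minimum is asymptotic to
\begin{equation}\label{cube}
\left(\frac{3(1-pq)A^2}{q^2m^2}\right)^{1/3}.
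\end{equation}
Now $A(M)\leq1$ and $(1-pq)/q^2=1/q+p^2/q^2\leq3$. Both bounds are attained in the limit for $n=m+\lfloor\sqrt m\rfloor$. This proves (a). Taking $p=1/3$ and $A=2/9$ gives the second formula in (c).

For $n=m+a$, (\ref{near}) shows that as $M\to\infty$ the last two terms of (\ref{three}) are asymptotic to
$$\frac{a\sqrt{\ln M}}{M^2\sqrt m}\qquad\text{and}\qquad\frac{2M^2}{3m}.$$
Comparison with $M=m^{1/8}$ shows that a minimizer has $M=m^{1/8+o(1)}$. In that range the first term of (\ref{three}) is negligible and $\ln M\sim(\ln m)/8$. The minimum is therefore asymptotic to twice the geometric mean of the two displayed terms, which is the first formula in (c).

For (d), let $n\geq m+2$. If $x>1$, then $A(M)$ is bounded away from $0$, so $\kappa-2\geq cm^{-2/3}$ by (\ref{cube}). If $x=1$, monotonicity of $\psi$ gives
$$\kappa(m,n)-2\geq(1-o(1))(\kappa(m,m+2)-2)\sim\sqrt2\,(\kappa(m,m+1)-2).$$
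In both cases (d) follows from (c). \qed

\appendix
\section{Details for the function $\psi$}\label{secpsi}
The two lemmas below do not depend on the rest of the paper.

\begin{lemma}\label{small}
Let $\sigma\to0$ through positive values, and let $L=\sqrt{2\ln(1/\sigma)}$. Let $\nu$ be measures on the line, varying along the sequence, with total mass tending to $1$. Suppose that $\nu(|z|\geq y)\leq Ce^{-y^2/2}$ for $y\geq0$, and that $\nu([-y-1,-y])\geq ce^{-(y+1)^2/2}$ for $0\leq y\leq L$. Then, uniformly in $\theta$,
$$\int\{\theta+\sigma z\}\,d\nu(z)\geq(1-o(1))\sigma L,$$
with asymptotic equality for $\theta=\sigma L$.
\end{lemma}

\begin{proof}
For $\theta=\sigma L$, the integrand is at most $\sigma(L+|z|)$ when $z\geq-L$. The remaining $z$ have mass at most $Ce^{-L^2/2}=C\sigma$. So the integral is at most $(1+o(1))\sigma L$.

For the lower bound, fix $0<\epsilon<1/2$ and take $0\leq\theta<1$.
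\begin{itemize}
\item If $\theta\leq(1-\epsilon)\sigma L$, let $y=(1-\epsilon)L+1$. The integrand is at least $1/2$ on $[-y-1,-y]$. This interval eventually has mass at least $\sigma^{1-\epsilon}$, which is of larger order than $\sigma L$.
\item If $(1-\epsilon)\sigma L<\theta\leq1/2$, the integrand is at least $(1-2\epsilon)\sigma L$ on $[-\epsilon L,\epsilon L]$, whose mass tends to $1$.
\item If $\theta>1/2$, the integrand is at least $1/4$ on $[-1,0]$, whose mass is bounded away from $0$.
\end{itemize}
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\begin{lemma}\label{psi}
$(a)$ The function $\psi$ is continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and limit $1/2$ at infinity.

\noindent$(b)$ As $\sigma\to0$, $\psi(\sigma)\sim\sigma\sqrt{2\ln(1/\sigma)}$.

\noindent$(c)$ The ratio $\psi(\sigma)/\sigma$ is nonincreasing for $\sigma>0$.
\end{lemma}

\begin{proof}
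Part (b) is Lemma \ref{small} for the standard normal law. For $\sigma>0$,
$$e_\sigma(\theta):=\E\{\theta+\sigma Z\}=\frac12-\sum_{l\geq1}\frac{\sin2\pi l\theta}{\pi l}\,e^{-2\pi^2l^2\sigma^2}.$$
With (b), this gives continuity and the limits in (a). For $\sigma'>\sigma$, the function $e_{\sigma'}$ is the convolution of the nonconstant continuous function $e_\sigma$ with a normal density. Its minimum is therefore strictly larger, which proves (a).

For (c), we first locate the minimum. We have $e_\sigma'=1-\sum_{l\in\mathbb Z}\sigma^{-1}\varphi((l-\theta)/\sigma)$. The sum is the wrapped normal density. With $Q=e^{-2\pi^2\sigma^2}$, Jacobi's triple product writes it as
$$\prod_{l\geq1}(1-Q^{2l})(1+2Q^{2l-1}\cos2\pi\theta+Q^{4l-2}),$$
so it decreases on $[0,1/2]$. Thus $e_\sigma$ is convex there. Also $e_\sigma(\theta)+e_\sigma(1-\theta)=1$ and $e_\sigma(0)=e_\sigma(1/2)=1/2$. Hence the minimum of $e_\sigma$ is attained in $[0,1/2]$.

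Let $b=1/\sigma$, $y=b\theta$, and $\overline\Phi(t)=\Pr(Z>t)$. Then $\psi(\sigma)/\sigma$ is the minimum over $0\leq y\leq b/2$ of
\begin{gather*}
y-b\,\E\lfloor(y+Z)/b\rfloor=y+b\,\Sigma(y,b),\\
\Sigma(y,b):=\sum_{l\geq1}\big[\overline\Phi((l-1)b+y)-\overline\Phi(lb-y)\big].
\end{gather*}
For $0\leq y\leq b/2$ every term of $\Sigma$ is nonnegative, and
$$\frac{\partial\Sigma}{\partial b}=\sum_{l\geq1}l\,[\varphi(lb-y)-\varphi(lb+y)]\geq0.$$
Let $y$ be a minimizer for $b$, and let $0<b'<b$. If $y\leq b'/2$, then
$$b'\psi(1/b')\leq y+b'\,\Sigma(y,b')\leq y+b\,\Sigma(y,b)=b\psi(1/b).$$
If $y>b'/2$, then $b'\psi(1/b')\leq b'/2<y\leq b\psi(1/b)$. This proves (c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AD} L. Alili, R. A. Doney (1999). ``Wiener--Hopf factorization revisited and some applications.'' \emph{Stochastics Stochastics Rep.} \textbf{66}, 87--102.

\bibitem{Borovkov} A. A. Borovkov (1962). ``On the two-sample problem.'' \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} \textbf{26}, 605--624 [Russian].

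\bibitem{BM} J. Bretagnolle, P. Massart (1989). ``Hungarian constructions from the nonasymptotic viewpoint.'' \emph{Ann.\ Probab.} \textbf{17}, 239--256.

\bibitem{DKW} A. Dvoretzky, J. Kiefer, J. Wolfowitz (1956). ``Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.'' \emph{Ann.\ Math.\ Statist.} \textbf{27}, 642--669.

\bibitem{Feller} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley, New York.

\bibitem{GK} B. V. Gnedenko, V. S. Korolyuk (1951). ``On the maximum discrepancy between two empirical distributions.'' \emph{Dokl.\ Akad.\ Nauk SSSR} \textbf{80}, 525--528 [Russian].

\bibitem{GW} E. Greene, J. A. Wellner (2015). ``Finite sampling inequalities: an application to two-sample Kolmogorov--Smirnov statistics.'' arXiv:1502.00342.

\bibitem{Hodges} J. L. Hodges (1958). ``The significance probability of the Smirnov two-sample test.'' \emph{Ark.\ Mat.} \textbf{3}, 469--486.

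\bibitem{KMT} J. Koml\'os, P. Major, G. Tusn\'ady (1975). ``An approximation of partial sums of independent RV's, and the sample DF. I.'' \emph{Z. Wahrsch.\ Verw.\ Gebiete} \textbf{32}, 111--131.

\bibitem{Korolyuk} V. S. Korolyuk (1955). ``Asymptotic expansions for the criteria of fit of A. N. Kolmogorov and N. V. Smirnov.'' \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} \textbf{19}, 103--124 [Russian].

\bibitem{Massart} P. Massart (1990). ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.'' \emph{Ann.\ Probab.} \textbf{18}, 1269--1283.

\bibitem{Reeve} H. W. J. Reeve (2024). ``A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.'' arXiv:2403.16651.

\bibitem{Siegmund82} D. Siegmund (1982). ``Large deviations for boundary crossing probabilities.'' \emph{Ann.\ Probab.} \textbf{10}, 581--588.

\bibitem{Siegmund85} D. Siegmund (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.

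\bibitem{UP} N. G. Underwood, F. Paillusson (2024). ``One and two sample Dvoretzky--Kiefer--Wolfowitz--Massart type inequalities for differing underlying distributions.'' arXiv:2409.18087.

\bibitem{WD} F. Wei, R. M. Dudley (2011). ``Dvoretzky--Kiefer--Wolfowitz inequalities for the two-sample case.'' arXiv:1107.5356.

\bibitem{WDshort} F. Wei, R. M. Dudley (2012). ``Two-sample Dvoretzky--Kiefer--Wolfowitz inequalities.'' \emph{Statist.\ Probab.\ Lett.} \textbf{82}, 636--644.
\end{thebibliography}
\end{document}
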